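# Optimal Causal Control of Semi-Markov Jump Linear Systems Reduces to Finitely Many Riccati Equations for All Plants Only in the Markov Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time quadratic control of time-invariant semi-Markov jump linear systems (S-MJLS) with finitely many modes, where the controller may use the whole past of the jump process. With matrix-exponential holding times, the cost of a mode-dependent gain is given by finitely many co-state equations. We ask whether any finite system of equations gives the optimal cost.

Suppose that the semi-Markov kernel is real-analytic and some mode is not memoryless. For almost every plant with at least three states and two inputs, we show that the optimal cost and gain on entering that mode, as functions of the time to go, satisfy no algebraic differential equation. If the kernel is matrix-exponential and some unconditional holding time is not exponential, the same holds at some mode in every dimension, including the scalar case.

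For arbitrary holding-time distributions we obtain two characterizations of the Markov property. The jump process is Markov if and only if, for every plant, the finite-horizon optimal costs are real-analytic solutions of algebraic differential equations on $[0,\infty)$. It is also Markov if and only if the infinite-horizon optimal costs of scalar plants are semialgebraic in the plant data.

## I. Introduction

Linear systems with randomly switching parameters are used to model component failures, load changes and similar events. When the switching is Markov, their quadratic control has a finite solution: there is one Riccati equation per mode, differential on a finite horizon and algebraic on an infinite one [2], [3]. Observed holding times are often far from exponential, which leads to semi-Markov models.

Much of the finite structure survives this generalization. A phase-type holding time can be replaced by a group of Markov phases, a device used for stability analysis in [4]. Jafari and Savla [1] brought this *Markovianization* to optimal control. They also observed that the rates between phases may be negative. Their *pseudo-Markov* models cover all matrix-exponential (ME) holding times, and give the cost of a mode-dependent gain through finitely many co-state equations.

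The controllers in [1] depend on the time, the state and the current mode. A controller that observes the jumps also knows the *age* of the current sojourn, and in general profits from it. Control under non-Markovian switching goes back to Sworder [5], and a general solution through a backward stochastic Riccati equation is given in [6]. For a S-MJLS that solution is a Riccati system indexed by the age, and so is infinite-dimensional. The corresponding filtering problem has been treated by approximation [7].

The freedom introduced in [1] suggests a question that does not seem to have been asked. Once the phases need no probabilistic meaning, could some finite Markov-like model, perhaps tailored to the plant, give the causal optimum exactly? More generally, could any finite system of equations do so?

We are not aware of an earlier answer for any non-exponential holding time. The closest results in kind concern other problems:

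- the cubic sensor admits no finite-dimensional filter [8];
- linear reductions of delay systems to finite dimension correspond to ME kernels [9];
- non-semialgebraicity obstructs finite stability tests [10], and algebraic obstructions to linear matrix inequality (LMI) formulations are studied in [11].

In contrast with [9], the boundary found here is not the ME class. It is the Markov property itself.

This paper makes three contributions. First, for analytic non-Markov kernels, we prove that the optimal cost and gain are hypertranscendental for almost every plant with at least three states and two inputs. For ME kernels with a non-exponential unconditional holding time, no restriction on the dimensions is needed. Second, with no assumption on the holding times, we characterize Markov switching by the finite type of the finite-horizon optimal cost. Third, again with no such assumption, we characterize it by semialgebraicity of the infinite-horizon cost of scalar plants.

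Several devices in the proofs are classical. Treating algebraic differential equations as countably many linear dependence conditions is in the spirit of Ritt and Gourin [13]; see the survey [12]. The passage from monodromy to a Zariski-dense family of solutions comes from differential Galois theory [14]. Playing a function against its reciprocal is the theme of [16]. The divergent series in the last proof is of the anharmonic-oscillator type [17].

Section II collects notation and auxiliary lemmas, and Section III formulates the problem. Sections IV and V treat the finite and the infinite horizon. Section VI gives an explicit example, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries and Notations

The jump process $r(t)$ takes values in a finite set $\mathcal V$. Its *kernel* $G_{kl}(t)$ is the probability that a sojourn in mode $k$ ends by time $t$ with a jump to $l$. We assume $G_{kk}=0$ and $G_{kl}(0)=0$, and allow absorbing modes. The survival function of the unconditional holding time is $\bar F_k=1-\sum_lG_{kl}$.

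Mode $k$ is *memoryless* if $dG_{kl}=\pi_{kl}\bar F_k\,dt$ for some constants $\pi_{kl}$. The process is Markov exactly when every mode is memoryless.

We write $\tau(t)$ for the age, $t_1,t_2$ for the first two jump times, $\delta_k(t)$ for the indicator of $r(t)=k$, and $\mathcal F_t$ for the history of $r$. The probability of being in mode $l$ at time $t$, after entering $k$ at time $0$, is $\mu_{kl}(t)$. The imaginary unit is $\mathrm i$.

The kernel is *analytic* if every $G_{kl}$ is real-analytic on $[0,\infty)$, the endpoint included. Then $\bar F_k>0$, and we put
$$f_{kl}=G_{kl}',\qquad h_{kl}=f_{kl}/\bar F_k,\qquad f_k=\sum_lf_{kl},\qquad h_k=\sum_lh_{kl}.$$
The kernel is *ME* if every $f_{kl}$ is an exponential polynomial. Every ME kernel is analytic.

**Definition 1.** An analytic function or formal power series $g$ has *complexity at most $d$* if $\Pi(g,g',\dots,g^{(d)})=0$ for some nonzero real polynomial $\Pi$ of degree at most $d$. It is *differentially algebraic* if this holds for some $d$, and *hypertranscendental* otherwise. A function is of *finite type* if it is real-analytic on $[0,\infty)$ and differentially algebraic.

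Let $\xi$ solve a finite system $\dot\xi=\Psi(\xi)$ on $[0,\infty)$, with $\Psi$ rational and regular along the solution. Then each component of $\xi$, and each polynomial in $\xi$, is of finite type. Indeed, the field generated by $\xi$ has finite transcendence degree and is closed under differentiation. Differential algebraicity persists if $\Psi$ has time-varying coefficients that are themselves differentially algebraic.

**Lemma 1.** *Let $g(T;\theta)$ be a formal power series in $T$ whose coefficients are real polynomials in a parameter vector $\theta$.*

*(i) The set $Z_d$ of those $\theta$ for which $g(\cdot\,;\theta)$ has complexity at most $d$ is algebraic.*

*(ii) Let $\theta=\epsilon$ be scalar, $Z_d=\mathbb R$, and $g=g_0+\epsilon g_1+\epsilon^2g_2+\cdots$. Then $g_2$ satisfies a nontrivial polynomial differential equation of order at most $d$, whose coefficients are polynomials in $g_0,g_1$ and their derivatives.*

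**Lemma 2.** *Let $\Omega\ni0$ be a convex open subset of $\mathbb C$. Let $K$ be holomorphic on $\Omega\times\Omega$, and let $\gamma$ be meromorphic on $\Omega$ and regular at $0$. Suppose that the germ*
$$I(T)=\int_0^T\gamma(s)K(T,s)\,ds$$
*satisfies a nontrivial polynomial differential equation of order at most $d$ with coefficients meromorphic on $\Omega$. Then the functions $T\mapsto\operatorname{Res}_{s=\sigma}\gamma(s)K(T,s)$, where $\sigma$ runs over the poles of $\gamma$, span a space of dimension at most $d$.*

A function $K(T,s)$ on a product set has *rank at most $d$* if all its $(d+1)\times(d+1)$ minors $\det[K(T_a,s_b)]$ vanish. This property is preserved by pointwise limits.

A function is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. We use the following standard facts [15]:

- Compositions, derivatives and finite limits in a parameter of semialgebraic functions are semialgebraic.
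- A semialgebraic function satisfies a nonzero polynomial relation with its arguments.
- In one variable it has a convergent Puiseux expansion at each end of an interval of definition, and so grows at most like a power there.
- An algebraic formal power series has a positive radius of convergence.

**Lemma 3.** *Let $\phi\ge0$ be measurable and locally bounded on $[0,\infty)$. Suppose that $\hat\phi(p)=\int_0^\infty e^{-pt}\phi(t)\,dt$ is finite and semialgebraic for large $p$. Then $\phi(t)=E(t^{1/m})$ almost everywhere, for some integer $m\geq1$ and some entire function $E$ with $|E(\xi)|\le Ce^{C|\xi|^m}$.*

For an analytic kernel and a family $U=(U_k(\tau,s))_{k\in\mathcal V}$, define
$$(\mathcal DU)_k=\partial_sU_k-\partial_\tau U_k-\sum_lh_{kl}(\tau)\big(U_l(0,s)-U_k(\tau,s)\big).$$
Along a trajectory, such families are evaluated at $k=r(t)$, $\tau=\tau(t)$ and $s=T-t$. Dynkin's formula gives two facts about a solution of $\dot y=\bar Ay$:

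- if a row vector $n$ satisfies $\mathcal Dn=n\bar A$, then $ny$ is a martingale;
- if $\mathcal DU=\bar A^\top U+U\bar A+L$, then $y^\top Uy+\int_0^ty^\top Ly\,dt'$ is a martingale.

**Lemma 4.** *Let the kernel be analytic, and consider*
$$(\mathcal DU)_k=\Psi_k(\tau,s,p,U_k),\qquad U_k(\tau,0)=U_k^0(\tau,p),$$
*where the data are polynomial in $U_k$ and real-analytic in $(\tau,s)$ and in a parameter $p$. Suppose that for $p=p_0$ a continuous solution exists on the triangle $\tau,s\ge0$, $\tau+s\le T_0$. Then a solution exists for all $p$ near $p_0$, and it is real-analytic in $(\tau,s,p)$, including on the boundary of the triangle.*

The proofs of Lemmas 1–4 are given in the Appendix.

## III. Problem Statement

Consider the S-MJLS and cost
$$\dot x=A_{r(t)}x+B_{r(t)}u,\qquad x(0)=x_0,$$
$$J=\mathbb E\Big[\int_0^T\big(x^\top Q_{r(t)}x+u^\top R_{r(t)}u\big)dt+x(T)^\top S_{r(T)}x(T)\Big],$$
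with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and constant matrices $Q_k,S_k\succeq0$, $R_k\succ0$. A *plant* is a point $\theta=(A_k,B_k,Q_k,S_k,R_k^{-1})_{k\in\mathcal V}$.

The control may be any square-integrable process adapted to $\mathcal F_t$. Let $J_i^*(T)$ be the infimum of $J$ when mode $i$ is entered at time $0$.

The next lemma is the semi-Markov form of a known result [6]. We include a proof of the regularity that we need.

**Lemma 5.** *For an analytic kernel, the system*
$$(\mathcal D\Lambda)_k=A_k^\top\Lambda_k+\Lambda_kA_k-\Lambda_kB_kR_k^{-1}B_k^\top\Lambda_k+Q_k,\qquad \Lambda_k(\tau,0)=S_k \tag{1}$$
*has a unique solution on $\tau,s\ge0$, and this solution is real-analytic. The optimal control is $u=-R_k^{-1}B_k^\top\Lambda_k(\tau(t),T-t)\,x$ with $k=r(t)$, and $J_i^*(T)=x_0^\top\Lambda_i(0,T)x_0$. The Taylor coefficients of $\Lambda_i(0,\cdot)$ at $0$ are polynomials in $\theta$.*

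*Proof:* See the Appendix.

We call
$$\Gamma_i^*(s)=-R_i^{-1}B_i^\top\Lambda_i(0,s)$$
the *entry gain*. It is the gain applied on entering mode $i$ with time $s$ to go. For a fixed horizon, the optimal gain schedule contains $\Gamma_i^*(T-t)$ as a function of the entry time $t$.

The problem is to decide for which jump processes $J_i^*$ and $\Gamma_i^*$ can be generated by finitely many equations.

**Remark 1.** The admissible class here is larger than the memoryless class in [1]. We use none of the optimality statements of [1].

## IV. Finite-Horizon Optimal Control

### A. A Consequence of Bounded Complexity

The scalar Riccati solution $\omega\tanh\omega s$ has complex poles, which crowd together as $\omega$ grows. For Markov switching the poles cause no difficulty. Otherwise they produce branches of the optimal cost in more and more independent directions. The following proposition records this mechanism.

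**Proposition 1.** *Let $\Omega$ be an open disc centred at $0$, let $K$ be holomorphic on $\Omega\times\Omega$, and put*
$$I_\omega(T)=\int_0^T\frac{K(T,s)}{\cosh^2\omega s}\,ds. \tag{2}$$
*Fix $d$. Suppose that for every $\omega>0$ there is a series $g=g_0+\epsilon g_1+\epsilon^2g_2+\cdots$ satisfying the hypotheses of Lemma 1(ii), with $g_2=c\,I_\omega$, where $g_0$, $g_1$ and $c\not\equiv0$ are meromorphic on $\Omega$. Then $K$ has rank at most $d+1$.*

*Proof:* See the Appendix.

### B. Hypertranscendence of the Cost and the Gain

A property holds for a *very general* plant of given dimensions if it fails only inside a countable union of proper algebraic subsets of the parameter space. Such a union has Lebesgue measure zero.

**Theorem 1.** *Fix $x_0\ne0$, and assume one of the following.*

*(a) The kernel is analytic, mode $i$ is not memoryless, $n_x\ge3$ and $n_u\ge2$.*

*(b) The kernel is ME, some $\bar F_k$ is not of the form $e^{-\lambda t}$, and $n_x,n_u\ge1$. Take a complex number $z$ of least modulus among the zeros of all the $\bar F_k$, and let $i$ be a mode for which the multiplicity of $z$ is largest.*

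*Then, for a very general plant, $J_i^*$ and every entry of $\Gamma_i^*$ are hypertranscendental.*

*Proof:* See the Appendix.

**Remark 2.**

(i) In (b), a zero exists because a zero-free exponential polynomial is a single exponential. If only one mode has a non-exponential holding time, then $i$ is that mode.

(ii) Part (a) includes the case in which all unconditional holding times are exponential and only the choice of the next mode depends on the age.

(iii) For the plants in Theorem 1, no finite system of coupled Riccati differential equations generates the optimal cost or the entry gain as a function of the time to go. The system may have any size and any real rates, and both may depend on the plant. It may also have time-varying coefficients built from phase probabilities, as in [1].

(iv) Some exceptional plants must exist. If all modes have the same data, for example, the switching is irrelevant.

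The next result makes no assumption on the holding times.

**Theorem 2.** *For an arbitrary semi-Markov process the following are equivalent.*

*(i) The process is Markov.*

*(ii) For every plant, every $x_0$ and every mode $i$, the function $J_i^*$ is of finite type.*

*(iii) The same holds for every plant with $n_x=3$ and $n_u=2$.*

*Proof:* See the Appendix.

**Remark 3.** For a non-analytic kernel, such as a Weibull kernel of non-integer shape, the proof shows that finite type fails through non-analyticity. We do not claim hypertranscendence in that case. Theorem 3 below applies to such kernels without qualification.

## V. Infinite-Horizon Optimal Control

Let $\Theta$ be the set of scalar plants with $R_k=1$, $B_k>0$ and $Q_k>0$. For $\theta\in\Theta$, let
$$V_i(\theta)=\inf_u\mathbb E\int_0^\infty\big(Q_{r(t)}x^2+u^2\big)dt,$$
where $x_0=1$, mode $i$ is entered at time $0$, and $u$ is adapted. This value is finite, since feedback can enforce $\dot x=-x$.

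**Theorem 3.** *For an arbitrary semi-Markov process, if $V_i$ is semialgebraic on $\Theta$, then mode $i$ is memoryless. All the $V_i$ are semialgebraic on $\Theta$ if and only if the process is Markov.*

*Proof:* See the Appendix.

**Remark 4.** Consider any exact description of $V_i$ by algebraic Riccati equations, LMIs or a semidefinite program. Suppose that its size is independent of the plant and its data are semialgebraic in the plant. The size and the data may depend on the kernel in any way. By quantifier elimination, $V_i$ is then semialgebraic. Hence no such description exists at a mode that is not memoryless, even for scalar plants.

## VI. An Explicit Example

A component works in mode $a$ until it fails into an absorbing mode $b$. Its lifetime is Erlang with two phases, so that $\bar F_a(t)=(1+t)e^{-t}$.

An integrator should end at $1$ if the component is still working, and at $0$ otherwise. Thus $\dot x_1=u$, $\dot x_2=0$, $x_0=(0,1)^\top$, and
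$$J=\mathbb E\Big[\int_0^T(4x_1^2+u^2)\,dt+\big(x_1(T)-\delta_a(T)x_2(T)\big)^2\Big].$$

Put $c(s)=(3e^{2s}+e^{-2s})/4$. In (1), the $(1,1)$ entry of $\Lambda$ is $c'/c$. Along a trajectory the $(1,2)$ entry is $-M_t/c(T-t)$, where $M_t=\mathbb P[r(T)=a\mid\mathcal F_t]$. Since $\mathbb E M_t^2=\bar F_a(T)^2/\bar F_a(t)$, the equation for the $(2,2)$ entry gives
$$J_a^*(T)=\bar F_a(T)-\bar F_a(T)^2\int_0^T\frac{e^{T-s}}{(1+T-s)\,c(s)^2}\,ds.$$

Apply Lemma 2 on the strip $|\operatorname{Re}s|<1/2$, with $\gamma=c^{-2}$ and $K=e^{T-s}/(1+T-s)$. The strip contains all the zeros $\sigma_k=(-\log3+(2k+1)\pi\mathrm i)/4$ of $c$.

The residue at $\sigma_k$ is a nonzero multiple of $\partial_sK(T,\sigma_k)$, whose only pole is at $T=\sigma_k-1$. These infinitely many functions are linearly independent, so $J_a^*$ is hypertranscendental. By contrast, the cost of any constant mode-dependent gain for this system is an exponential polynomial in $T$.

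## VII. Conclusion

Markovianization makes the evaluation of mode-dependent gains a finite problem for every ME holding time. We have shown that it has no exact counterpart, valid for all plants, for causal optimization. The optimal cost has a finite differential description for all plants, or a semialgebraic description for scalar plants on the infinite horizon, only when the switching is already Markov.

These results concern exact solutions and do not limit the accuracy of finite approximations. It remains open whether the dimension restriction in Theorem 1(a) can be removed, and whether hypertranscendence extends to kernels that are singular at age zero.

## Appendix

### Proof of Lemma 1

Form a matrix with one column for each monomial of degree at most $d$ in $g,\dots,g^{(d)}$, listing the Taylor coefficients of that monomial. Its entries are polynomials in $\theta$, and $Z_d$ is the common zero set of its maximal minors. This proves (i).

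In (ii), these minors vanish identically, so the columns are dependent over $\mathbb R(\epsilon)$. Hence $\Pi(\epsilon,g,\dots,g^{(d)})=0$ for some nonzero $\Pi\in\mathbb R[\epsilon,X_0,\dots,X_d]$. Substitute
$$X_l=g_0^{(l)}+\epsilon g_1^{(l)}+\epsilon^2Y_l .$$
The substitution is invertible over the field of fractions, so the result is a nonzero polynomial in $\epsilon$ and $Y$. It vanishes when $Y_l$ is the $l$-th derivative of $(g-g_0-\epsilon g_1)/\epsilon^2$. Divide it by the largest power of $\epsilon$ that divides it, and set $\epsilon=0$. ∎

### Proof of Lemma 2

The germ $I$ continues analytically along any path in $\Omega$ that avoids the poles of $\gamma$, by integrating along that path. Suppose that $d+1$ of the residues, $\rho_0,\dots,\rho_d$, are linearly independent.

Continue $I$ along a loop that winds $n_k$ times around the $k$-th of these poles and around no other. This turns $I$ into $I+2\pi\mathrm i\sum_kn_k\rho_k$ and leaves the coefficients of the equation unchanged. So this function satisfies the equation for all $n\in\mathbb Z^{d+1}$. The equation is polynomial in $n$, so it holds for all $n\in\mathbb C^{d+1}$.

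The Wronskian of $\rho_0,\dots,\rho_d$ is nonzero on a dense open set of $T$ near $0$. At each such $T$, the derivatives of orders $0,\dots,d$ of these solutions fill $\mathbb C^{d+1}$. Hence all coefficients of the equation vanish, a contradiction. ∎

### Proof of Lemma 3

The function $p\hat\phi(p)$ is bounded as $p\to\infty$. Its Puiseux expansion is therefore $\sum_{n\ge0}c_np^{-n/m}$, with $|c_n|\le C_0^{n+1}$.

The series $E(\xi)=\sum_nc_n\xi^n/(n/m)!$ is entire and satisfies the stated bound, by comparison with the Mittag-Leffler function. Termwise integration shows that $E(t^{1/m})$ has Laplace transform $\hat\phi$ for large $p$. Uniqueness of the Laplace transform completes the proof. ∎

### Proof of Lemma 4

Write $\Xi_k(\tau,s,p,U,U')=\Psi_k+\sum_lh_{kl}(\tau)(U'_l-U_k)$. On the triangle $\Delta=\{a,b\ge0,\ a+b\le1\}$, put $V(a,b)=U(\rho a,\rho b)$. Integration along the lines $\tau+s=\text{const}$ gives
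$$V(a,b)=U^0\big(\rho(a+b),p\big)+\rho\int_0^b\Xi\big(\rho(a+b-c),\,\rho c,\,p,\,V(a+b-c,c),\,V(0,c)\big)\,dc .$$

The right side is a holomorphic function of $(\rho,p,V)$, with $V$ in the complex Banach space $C(\Delta)$, near each real solution with $\rho\in[0,T_0]$. Its derivative in $V$ is a Volterra operator in the variable $b$, and so has spectral radius zero.

By the implicit function theorem, the solution exists for nearby parameters, and $U(0,\rho)=V(0,1)$ is analytic in $(\rho,p)$. Given $U(0,\cdot)$, the system is an ordinary differential equation with analytic data on each line $\tau+s=\text{const}$. Joint analyticity follows. ∎

### Proof of Lemma 5

On a triangle $\tau+s\le T_0$, the integral form of (1) has a unique solution for small $s$, by contraction. While this solution exists, Dynkin's formula and completion of the square give
$$J=x_0^\top\Lambda_k(\tau,T)x_0+\mathbb E\int_0^T(u-u^*)^\top R\,(u-u^*)\,dt$$
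for a process started in mode $k$ at age $\tau$. Here $u^*$ is the stated feedback, evaluated on the current state.

Thus $\Lambda$ lies between zero and the zero-input cost matrix. The latter is bounded on the triangle, so the solution extends to all of it. Analyticity follows from Lemma 4.

Finally, differentiate (1) repeatedly at $s=0$. By induction, each $\partial_s^m\Lambda_k(\tau,0)$ is a polynomial in $\theta$ with coefficients depending on $\tau$. The same polynomials give the Taylor coefficients of a local solution when the weights are indefinite. ∎

### Proof of Proposition 1

By Lemma 1(ii), $cI_\omega$ satisfies a nontrivial equation of order at most $d$ with coefficients meromorphic on $\Omega$. Therefore so does $I_\omega$.

The poles of $\cosh^{-2}\omega s$ are $\sigma=\mathrm i\pi(k+\frac12)/\omega$, $k\in\mathbb Z$. The principal part at each is $-\omega^{-2}(s-\sigma)^{-2}$. By Lemma 2, the functions $\partial_sK(\cdot,\sigma)$, for the poles $\sigma\in\Omega$, span a space of dimension at most $d$.

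As $\omega\to\infty$, these poles become dense in the imaginary diameter of $\Omega$. Hence every minor $\det[\partial_sK(T_a,s_b)]$ of size $d+1$ vanishes when the $s_b$ lie on that diameter. By the identity theorem, it vanishes for all $s_b\in\Omega$. So $\partial_sK$ has rank at most $d$. Since $K(T,s)=K(T,0)+\int_0^s\partial_sK$, the rank of $K$ is at most $d+1$. ∎

### Proof of Theorem 1

Let $g(T;\theta)$ be $J_i^*$ or an entry of $\Gamma_i^*$. By Lemmas 1(i) and 5, it suffices to show that no $Z_d$ is the whole parameter space.

Suppose that some $Z_d$ is the whole space. Then the Taylor series of $g$ has complexity at most $d$ for all real data, including indefinite weights.

We apply this to test plants with $R_k=I$, setting the data of unused states and inputs to zero. For the cost we change the state coordinates, and for a gain entry we permute states and inputs. In this way $g$ becomes, up to sign, the diagonal entry of $\Lambda_i(0,T)$ specified below.

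#### Part (a)

Fix $j\ne i$. We show that $h_{ij}$ is constant. Since $j$ is arbitrary, this contradicts the hypothesis.

*Step 1: The test plant.* For $\omega,\beta,w>0$, take
$$\dot x_1=u_1,\qquad \dot x_2=\delta_iu_2-\beta(1-\delta_i)x_2,\qquad \dot x_3=x_2 .$$
The running cost is $|u|^2+\omega^2x_1^2+2\beta w\,\delta_jx_2^2$, and the terminal cost is $2\epsilon x_1x_3$. Let $g$ be the $(2,2)$ entry of $\Lambda_i(0,T)$, which corresponds to $x_0=(0,1,0)^\top$.

Put $y=(x_2,x_3)^\top$ and $y_0=(1,0)^\top$. Let $A^y,N^y,Q^y$ be the $y$-blocks of $A,BB^\top,Q$. Writing $\Lambda=\begin{bmatrix}\alpha&\nu\\ \nu^\top&Y\end{bmatrix}$, equation (1) reads
$$\begin{aligned}
\mathcal D\alpha&=\omega^2-\alpha^2-\nu N^y\nu^\top,\\
\mathcal D\nu&=\nu(A^y-N^yY)-\alpha\nu,\\
\mathcal DY&=A^{y\top}Y+YA^y-YN^yY+Q^y-\nu^\top\nu .
\end{aligned}$$
At $s=0$ we have $\alpha=0$, $\nu=\epsilon[0,1]$ and $Y=0$.

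The plant is admissible at $\epsilon=0$, so by Lemma 4 the solution is analytic in $\epsilon$. By the symmetry $x_1\mapsto-x_1$, the blocks $\alpha$ and $Y$ are even in $\epsilon$, and $\nu$ is odd. Hence
$$\alpha=\omega\tanh\omega s+O(\epsilon^2),\qquad \nu=\frac{\epsilon\,n}{\cosh\omega s}+O(\epsilon^3),\qquad Y=Y^{(0)}+\epsilon^2Y^{(2)}+O(\epsilon^4).$$
With $\bar A=A^y-N^yY^{(0)}$, the coefficients satisfy
$$\mathcal Dn=n\bar A,\qquad \mathcal DY^{(2)}=\bar A^\top Y^{(2)}+Y^{(2)}\bar A-\frac{n^\top n}{\cosh^2\omega s},$$
where $n=[0,1]$ and $Y^{(2)}=0$ at $s=0$.

Let $y$ be the optimal trajectory for $\epsilon=0$ and horizon $T$. Dynkin's formula shows that $M_t:=ny$ equals $\mathbb E[x_3(T)\mid\mathcal F_t]$. It also gives
$$g=g_0-\epsilon^2I_\omega+O(\epsilon^4),\qquad K(T,s)=\mathbb E\,M_{T-s}^2,$$
with $I_\omega$ as in (2). Neither $g_0$ nor $K$ depends on $\omega$.

*Step 2: A rank bound.* We have $K(t+p,p)=y_0^\top U_i(0,t;p)\,y_0$, where $U(\tau,s;p)$ solves the linear system
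$$\mathcal DU=\bar A(\tau,s+p)^\top U+U\bar A(\tau,s+p),\qquad U(\tau,0;p)=n(\tau,p)^\top n(\tau,p).$$
By Lemma 4, $K$ is real-analytic on the closed set $0\le s\le T$. In particular, there is a disc $\Omega$, independent of $\omega$, such that $K$ is holomorphic on $\Omega\times\Omega$ and $g_0$ is holomorphic on $\Omega$.

By Proposition 1, the minors $\det[K(T_a,s_b)]$ of size $d+2$ vanish near the origin. They are real-analytic on the convex set where $0\le s_b\le T_a$ for all $a,b$, so they vanish on that set. Consequently, for all $\beta,w>0$,
$$K\text{ has rank at most }d+1\text{ on }T\in[1,2],\ s\in[0,1]. \tag{3}$$

*Step 3: The limit $\beta\to\infty$.* Fix $T$ and $w$. Let $\varphi$ minimize
$$\int_0^T\big(\bar F_i\dot\varphi^2+wf_{ij}\varphi^2\big)dt,\qquad \varphi(0)=1,$$
and let $C_\infty$ be the minimum. We claim that the optimal $x_3(T)$ converges in $L^2$ to
$$Z=\int_0^{T\wedge t_1}\varphi\,dt.$$

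Let $C_\beta(v)$ be the cost of the $x_2$-subproblem under the input $u_2=v$. Let $v^\beta$ be its minimizer, and put $v^\infty=\dot\varphi\,1_{\{t<t_1\}}$.

Under $v^\infty$, and after $t_1$, the derivative of $x_2^2$ is $-2\beta x_2^2$ outside mode $i$ and zero in mode $i$. On $\{t_1<T\}$, the cost incurred after $t_1$ is therefore at most
$$w\varphi(t_1)^2\big(1_{\{r(t_1)=j\}}+e^{-2\beta(t_2-t_1)}\big).$$
This gives $\limsup C_\beta(v^\infty)\le C_\infty$.

Before $t_1$, the optimal $x_2$ is a deterministic function $\varphi_\beta$. It is bounded uniformly in large $\beta$, because $\bar F_i(T)\int_0^T\dot\varphi_\beta^2\,dt\le C_\beta(v^\beta)$. Keeping only the cost of the first two sojourns,
$$C_\beta(v^\beta)\ge\int_0^T\bar F_i\dot\varphi_\beta^2\,dt+w\,\mathbb E\Big[1_{\{t_1<T,\ r(t_1)=j\}}\,\varphi_\beta(t_1)^2\big(1-e^{-2\beta(t_2\wedge T-t_1)}\big)\Big]\ge C_\infty-o(1).$$

The quadratic part of $C_\beta$ dominates $\|v\|^2=\mathbb E\int_0^Tv^2dt$. Hence
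$$\|v^\infty-v^\beta\|^2\le C_\beta(v^\infty)-C_\beta(v^\beta)\to0.$$
The map $v\mapsto x_3(T)$ is Lipschitz in $L^2$, uniformly in $\beta$. Under $v^\infty$, $x_3(T)$ tends to $Z$ boundedly. This proves the claim.

Conditional expectation is an $L^2$ contraction, so $K$ converges pointwise to
$$K_\infty(T,s)=\mathbb E\big[\mathbb E[Z\mid\mathcal F_{T-s}]^2\big].$$
Thus $K_\infty$ also satisfies (3).

*Step 4: The limit $w\to\infty$.* Put
$$H(t)=\int_0^t\varphi,\qquad m(t)=\frac1{\bar F_i(t)}\int_t^T\bar F_i\varphi .$$
Then
$$K_\infty(T,T-t)=\int_0^tf_iH^2+\bar F_i(t)\big(H(t)+m(t)\big)^2 .$$
Since $(H+m)'=h_im$, the derivative of this expression in $t$ is $f_im^2$.

The minimizer satisfies $(\bar F_i\dot\varphi)'=wf_{ij}\varphi$ and $\dot\varphi(T)=0$. In particular $\varphi(T)\ne0$. The function $\eta(s)=\varphi(T-s)/\varphi(T)$ therefore solves
$$\eta''+h_i(T-s)\eta'=w\,h_{ij}(T-s)\eta,\qquad\eta(0)=1,\quad\eta'(0)=0 .$$
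By (3), the function
$$k_w(T,s)=-\frac{\partial_sK_\infty(T,s)}{\varphi(T)^2}=f_i(T-s)\Big(\int_0^s\frac{\bar F_i(T-\sigma)}{\bar F_i(T-s)}\,\eta(\sigma)\,d\sigma\Big)^2$$
has rank at most $d+1$ on the same rectangle.

Take $T\in[1,2]$ with $\kappa(T):=\sqrt{h_{ij}(T)}>0$, so that $f_i(T)>0$. As $w\to\infty$, we have $\eta(\xi/\sqrt w)\to\cosh\kappa\xi$ uniformly for $\xi\in[0,1]$. Hence
$$w\,k_w(T,\xi/\sqrt w)\longrightarrow f_i(T)\,\frac{\sinh^2\kappa(T)\xi}{\kappa(T)^2}.$$

The functions $\xi\mapsto\sinh^2\kappa\xi$ are linearly independent for distinct $\kappa>0$. So $h_{ij}$ takes at most $d+1$ positive values on $[1,2]$. By continuity it is constant on $[1,2]$, and by analyticity it is constant everywhere.

#### Part (b)

Mode $i$ is not absorbing, since $\bar F_i$ has a zero. Choose $j\neq i$ such that $f_{ij}$ vanishes at $z$ to the least order $m'\ge0$ among the nonzero functions $f_{il}$.

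Take the scalar plant $\dot x=u$, with running cost $u^2+\omega^2x^2$ and terminal cost $\epsilon\,\delta_j(T)x(T)^2$. Equation (1) is $\mathcal D\Lambda=\omega^2-\Lambda^2$, and its solution is
$$\Lambda=\omega\tanh\omega s+\frac{\epsilon n+\epsilon^2\ell}{\cosh^2\omega s}+O(\epsilon^3),\qquad \mathcal Dn=0,\qquad\mathcal D\ell=-\frac{n^2}{\cosh^2\omega s},$$
with $n_k(\tau,0)=1_{\{k=j\}}$ and $\ell(\tau,0)=0$.

Dynkin's formula gives $\ell_i(0,T)=-I_\omega(T)$, where now
$$K(T,s)=\mathbb E\big[\mathbb P[r(T)=j\mid\mathcal F_{T-s}]^2\big].$$

We make $K$ explicit. We have $n_k=E_k/\bar F_k$, where
$$E_k(\tau,s)=1_{\{k=j\}}\bar F_k(\tau+s)+\sum_l\int_0^sf_{kl}(\tau+\sigma)\,\mu_{lj}(s-\sigma)\,d\sigma .$$
Let $\lambda_k(t)$ be the density of entries into mode $k$ at time $t>0$. The functions $\lambda_k$ and $\mu_{lj}$ have rational Laplace transforms, so they are exponential polynomials. In particular, $\lambda_k$ and $E_k$ are entire. Conditioning on the last jump before time $t$,
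$$K(t+s,s)=\frac{E_i(t,s)^2}{\bar F_i(t)}+\sum_k\int_0^t\lambda_k(t-\tau)\frac{E_k(\tau,s)^2}{\bar F_k(\tau)}\,d\tau. \tag{4}$$
This is holomorphic for $|t|<|z|$ and all $s$. Proposition 1 applies on a small disc $\Omega$, so $K$ has rank at most $d+1$ on $\Omega\times\Omega$.

Since $\mu_{lj}(0)=1_{\{l=j\}}$, the choice of $j$ gives $E_i(z,s)=cs^{m'+1}+O(s^{m'+2})$ with $c\ne0$. So $E_i(z,s)\ne0$ for small $s\neq0$.

Let $m$ be the multiplicity of $z$ as a zero of $\bar F_i$, and let $t\to z$ radially. For small $s\ne0$, the first term of (4) has exact order $|z-t|^{-m}$. The integrals are $o(|z-t|^{-m})$, because no $\bar F_k$ vanishes at $z$ to higher order. Thus $|K(t+s,s)|\to\infty$.

Take $s_b=-\varepsilon_bz\in\Omega$, with small $0<\varepsilon_0<\dots<\varepsilon_{d+1}$. By the rank bound there is a nontrivial relation $\sum_bc_bK(T,s_b)=0$ near $T=0$. Let $b$ be the largest index with $c_b\ne0$, and continue the relation radially towards $T=(1-\varepsilon_b)z$.

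The term with index $b$ becomes unbounded. For each $b'<b$, the point $T-s_{b'}$ stays in a compact subset of $|t|<|z|$, so the other terms remain bounded. This is a contradiction. ∎

### Proof of Theorem 2

For a Markov process, $\Lambda$ is independent of $\tau$, and (1) is the usual finite system of coupled Riccati equations. So (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). For $A_k=0$, $B_k=0$, $Q_k=0$ and $S_k=1_{\{k=l\}}I$, we have $J_i^*=|x_0|^2\mu_{il}$. Hence the matrix $\mu=[\mu_{il}]$ is real-analytic on $[0,\infty)$.

We deduce that the kernel is analytic, working in the convolution algebra of locally finite measures on $[0,\infty)$, with unit $\delta$. Real-analytic densities are closed under convolution. If $\psi$ is a real-analytic matrix density, then $(\delta I+\psi)^{-1}=\delta I+\psi_1$ with $\psi_1$ real-analytic. This is because the Neumann series converges uniformly on a thin convex complex neighbourhood of each interval $[0,T_0]$.

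Let $D$ be the diagonal matrix with entries $D_k=\delta-\sum_ldG_{kl}$. The Markov renewal equation is $d\mu=D+dG*d\mu$, and $d\mu=\delta I+\mu'$. Therefore
$$D^{-1}*(\delta I-dG)=(d\mu)^{-1}=\delta I+\psi$$
with $\psi$ real-analytic. Since $G$ has zero diagonal, $D_k=(\delta+\psi_{kk})^{-1}$, and $dG_{kl}=-D_k*\psi_{kl}$ for $l\neq k$. So the kernel is analytic.

The admissible plants have nonempty interior, and so include very general ones. By Theorem 1(a), every mode is memoryless. ∎

### Proof of Theorem 3

Suppose first that the process is Markov. Every plant in $\Theta$ is mean-square stabilizable and has $Q_k>0$. Hence $(V_k)$ is the unique non-negative solution of the coupled algebraic Riccati equations [3], and is semialgebraic.

Now suppose that $V_i$ is semialgebraic, and write $\bar F=\bar F_i$.

*Step 1: Isolating one sojourn.* For $a\in\mathbb R$, $b,q>0$ and $w=(w_k)_{k\neq i}\ge0$, define
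$$\Phi(a,b,q,w)=\inf\Big\{\int_0^\infty\bar F\,(qx^2+u^2)\,dt+\sum_kw_k\int x^2\,dG_{ik}\Big\},$$
where the infimum is over deterministic solutions of $\dot x=ax+bu$, $x(0)=1$.

Truncating $x$ at height $\pm n$ shows that bounded trajectories suffice. So $\Phi$ is an infimum of continuous functions of $w$, and is upper semicontinuous in $w$. It is also nondecreasing in $w$, and replacing $w$ by $(1-\varepsilon)w$ multiplies it by at least $1-\varepsilon$. Hence $\Phi$ is continuous in $w$.

The control is deterministic before $t_1$, and the jump process restarts at $t_1$. Therefore
$$V_i=\Phi\big(A_i,B_i,Q_i,(V_k)_{k\ne i}\big).$$
For $k\ne i$, take $A_k=-\beta$, $B_k=1$ and $Q_k=2\beta w_k+1$. We claim that $V_k\to w_k$ as $\beta\to\infty$.

For the lower bound, a first sojourn of length $s$ in mode $k$ costs at least $\pi_\beta(s)$, where
$$\dot\pi_\beta=2\beta(w_k-\pi_\beta)+1-\pi_\beta^2,\qquad\pi_\beta(0)=0 .$$
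For each $s\in(0,\infty]$ we have $\pi_\beta(s)\to w_k$. Fatou's lemma gives $\liminf V_k\ge w_k$.

For the upper bound, use $u=0$ outside mode $i$ and enforce $\dot x=-x$ in mode $i$. For $\beta\ge1$, the running cost is then at most $-C\,\frac d{dt}x^2$, with $C$ independent of $\beta$. Hence
$$V_k\le w_k+\frac1{2\beta}+C\,\mathbb E\,e^{-2\beta t_1}\longrightarrow w_k .$$

Thus $\Phi$ is a limit of $V_i$ along a semialgebraic family of plants, and is semialgebraic.

*Step 2: The transform of $\bar F$.* We have
$$\lim_{b\downarrow0}\Phi(a,b,1,0)=\int_0^\infty e^{2at}\bar F\,dt .$$
The choice $u=0$ gives one inequality. For the other, controls of bounded cost are bounded in $L^2[0,L]$ whenever $\bar F(L)>0$. Their trajectories therefore tend to $e^{at}$ uniformly on $[0,L]$.

So the Laplace transform of $\bar F$ is semialgebraic wherever it is finite. By Lemma 3 and right-continuity, $\bar F(t)=E(t^{1/m})$ for all $t\geq0$, with $E(0)=1$. On $[0,\infty)$ the function $E$ is nonincreasing, and it is positive by analyticity.

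Apply the two-constants theorem at $0$ in the disc $|\xi|<3\varrho$, slit along $[\varrho,2\varrho]$. The harmonic measure $\varkappa\in(0,1)$ of the slit is independent of $\varrho$, and
$$0\le\varkappa\log E(\varrho)+(1-\varkappa)\big(\log C+C(3\varrho)^m\big).$$
Hence $1/\bar F(t)\le C'e^{C't}$.

*Step 3: The transform of $1/\bar F$.* Put $\chi=e^{2at}\bar F$, and suppose that $\int_0^\infty\chi^{-1}dt<\infty$. Substituting $x=e^{at}\xi$,
$$\lim_{q\downarrow0}\Phi(a,1,q,0)=\inf\Big\{\int_0^\infty\chi\dot\xi^2dt:\ \xi(0)=1,\ \int_0^\infty\chi\xi^2dt<\infty\Big\}=\Big(\int_0^\infty\chi^{-1}dt\Big)^{-1}.$$

To verify the last equality, note that a competitor of finite cost has a limit at infinity. This limit is zero, since $\int\chi=\infty$. The Cauchy–Schwarz inequality then gives the lower bound. The upper bound is approached by $\xi(t)=\int_{t\wedge L}^L\chi^{-1}\big/\int_0^L\chi^{-1}$ as $L\to\infty$.

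So the Laplace transform of $1/\bar F$ is also semialgebraic wherever it is finite. By Step 2, it is finite for large arguments.

*Step 4: The holding time is exponential.* Apply Lemma 3 to $\bar F$ and $1/\bar F$, passing to a common $m$. The two entire functions have product $1$, so they have no zeros. By Hadamard's theorem, $\log\bar F$ is a polynomial of degree at most $m$ in $t^{1/m}$, with zero constant term.

Suppose that it is not a multiple of $t$. Then one of $\bar F$ and $1/\bar F$ has the form
$$\phi(t)=\exp\big(p_0t+ct^\rho+o(t^\rho)\big)\quad(t\to\infty),\qquad c>0,\quad 0<\rho<1 .$$
Its transform is finite for $p>p_0$. Integration over $[1/\varepsilon,2/\varepsilon]$ gives $\hat\phi(p_0+\varepsilon)\ge\exp(c\,\varepsilon^{-\rho}/2)$ for small $\varepsilon$. No semialgebraic function grows this fast.

Hence $\bar F=e^{-\lambda t}$. It follows that $dG_{ij}=h\,\bar F\,dt$ for each $j$, with a measurable function $0\le h\le\lambda$.

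*Step 5: The next mode is independent of the age.* Fix $j$ and the corresponding $h$. Take $a=\lambda/2$ and $b=1$, and let $w_j=w$ be the only nonzero $w_k$. With $x=e^{\lambda t/2}y$,
$$\Phi=\min\Big\{\int_0^\infty\big(\dot y^2+(q+wh)y^2\big)dt:\ y(0)=1\Big\}.$$

Let $h_0$ be a constant. Put $v=h-h_0$ and $q=\kappa^2-wh_0$, with $\kappa>0$. Let $e_\kappa=e^{-\kappa t}$, and let $\mathcal G_\kappa$ be the inverse of $-\partial_t^2+\kappa^2$ with a Dirichlet condition at $0$. Its integral kernel is
$$\frac{e^{-\kappa|t-t'|}-e^{-\kappa(t+t')}}{2\kappa}.$$
Minimizing over $y-e_\kappa$ and expanding the resolvent gives, for small $w\geq 0$,
$$\Phi=\kappa+\sum_{k\ge1}(-1)^{k-1}w^k\big\langle e_\kappa,\;v(\mathcal G_\kappa v)^{k-1}e_\kappa\big\rangle. \tag{5}$$

For $h_0=0$, the coefficient of $w$ is $\hat h(2\kappa)$, so $\hat h$ is semialgebraic. By Lemma 3, $h$ agrees almost everywhere with an entire function of $t^{1/m}$.

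Suppose that this function is not constant, and take $h_0=h(0)$. Then $v(t)\sim ct^\rho$ as $t\downarrow0$, for some $c\ne0$ and $\rho>0$. Since $v$ is bounded, $|v(t)|\le Ct^\rho$ for all $t$.

In the series (5), put $w=W\kappa^{2+\rho}/c$, divide by $\kappa$, and rescale time by $\kappa$. By dominated convergence, as $\kappa\to\infty$ the resulting series in $W$ tends coefficientwise to
$$\Sigma(W)=1+\sum_{k\ge1}(-1)^{k-1}a_kW^k,\qquad a_k=\big\langle e_1,\;t^\rho(\mathcal G_1t^\rho)^{k-1}e_1\big\rangle<\infty .$$

Since $\Phi$ is semialgebraic, for all large $\kappa$ the rescaled series satisfies a nonzero polynomial equation, of degree bounded independently of $\kappa$. Normalize these polynomials and pass to a convergent subsequence. Each coefficient of the equation involves only finitely many coefficients of the series, so $\Sigma$ is algebraic. It therefore has a positive radius of convergence.

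However, $a_k$ is a $k$-fold integral of a non-negative function, and the integral kernel of $\mathcal G_1$ exceeds $1/10$ on $[k,k+1]^2$. Restricting every variable to $[k,k+1]$ gives
$$a_k\ge e^{-2k-2}\,10^{-k}\,k^{\rho k}.$$
So the radius of convergence of $\Sigma$ is zero, a contradiction.

Hence $h$ is constant for every $j$, and mode $i$ is memoryless. ∎
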